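\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\St}{\mathbb{S}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{\Large\bf Super-Resolution on the Two-Dimensional Unit Sphere at Separation $3\pi/(N+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that total variation minimization recovers every complex atomic measure on $\St$ from its spherical harmonic moments of degree at most $N\ge2$, provided the atoms are separated by $3\pi/(N+1)$. Filbir, Schr\"oder and Veselovska required $19.2\pi/N$, for real measures. Our dual certificate is a sum of Blackman-type kernels whose centres are moved off the atoms by a fixed point argument. We also show that $3\pi$ cannot be replaced by any constant below $4\pi/\sqrt3$. This determines the optimal constant up to a factor of $1.3$.
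\end{abstract}

\tableofcontents

\section{Introduction}

Point sources on a sphere, such as stars or directions of incoming sound, are usually observed through a device that keeps only the spherical harmonics of degree at most $N$. The \emph{super-resolution problem} asks for their positions and amplitudes. One approach is to minimize the total variation among all measures with the observed moments. The question is how far apart the sources must be for this to succeed.

The approach goes back to de Castro and Gamboa \cite{dCG} and to Cand\`es and Fernandez-Granda \cite{CFG}, who reduce exact recovery to the existence of a \emph{dual certificate}. On the torus, better interpolation kernels later gave smaller separation constants \cite{FG,VDHP}. On the sphere, Bendory, Dekel and Feuer \cite{BDF1} proved recovery at separation $\nu/N$ with an unspecified $\nu$, and their experiments on random supports suggested $\nu=2\pi$ \cite{BDF2}. Filbir, Schr\"oder and Veselovska \cite{FSV} obtained $\nu=19.2\pi\approx60.3$ for real measures and $N\ge20$. We know of no smaller published constant for signed measures on $\St$. For nonnegative measures there is an algebraic construction \cite{KMO}.

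In this work we prove recovery of complex measures, for all $N\ge2$, under the condition
\[
 \min_{j\ne k}d(x_j,x_k)\ge\frac{3\pi}{N+1},\qquad 3\pi\approx9.42 .
\]
We also prove that recovery can fail at separation $\nu/N$ for every $\nu<4\pi/\sqrt3\approx7.26$ and all large $N$. In particular, $2\pi$ is not sufficient in the worst case. The exact constant remains open.

As in \cite{CFG,FSV}, we interpolate with a localized kernel and treat points near and far from the support separately. The construction differs in three respects. The kernel comes from a small modification of the Blackman window \cite{BT}, chosen to have a double zero at the separation distance. Critical points are produced by moving the centres of the kernels, instead of adding derivatives of kernels. Finally, in place of counting points in rings \cite{KKP,FSV}, we lift the support to a tangent plane and integrate a weight over a disc packing, which keeps track of directions. The lower bound uses the hexagonal lattice, as Chen and Moitra \cite{CM} did for statistical estimation in the plane, and the passage from the sphere to the plane of \cite{MP}.

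Section 2 fixes notation and states the problem. Section 3 contains the localization estimates, and Section 4 the certificate and the recovery theorem. The lower bound is proved in Section 5. Two elementary lemmas are proved in the appendices. The only numerical input is a finite list of values of elementary functions.

\section{Unit Sphere and Super-Resolution}

\subsection{Analysis on the Sphere}

Let $d$ be the geodesic distance, and let $\Pi_N$ be the span of the spherical harmonics of degree at most $N$. It is convenient to rescale the metric. We put
\[
 L=N+1\ge3,\qquad R=L/\pi,\qquad D(x,y)=R\,d(x,y).
\]
Except in Section 5, lengths, derivatives and exponential maps refer to $D$. The sphere then has diameter $L$.

Let $\X=\{x_1,\dots,x_M\}$ satisfy
\begin{equation}\label{sep}
 \rho(\X):=\min_{j\ne k}d(x_j,x_k)\ge\frac{3\pi}{N+1},
 \qquad\text{that is,}\qquad D(x_j,x_k)\ge3 .
\end{equation}
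Comparing areas gives $M\le\sin^{-2}(3\pi/(4L))$. Given $z\in\St$, write $r_k=D(z,x_k)$ and $x_k=\exp_z(r_k\omega_k)$ with a unit vector $\omega_k$. The points
\[
 (r_k+2Ln)\,\omega_k\in T_z\St,\qquad 1\le k\le M,\quad n\in\Z,
\]
are the \emph{lifts} of $\X$ at $z$, and those with $n=0$ are the \emph{principal lifts}. Since $\exp_z$ is $1$-Lipschitz on the whole tangent plane and $2L\ge3$, the lifts are $3$-separated. An open disc of radius $3$ contains at most five points of a $3$-separated planar set, because any two of them subtend more than $60^\circ$ at its centre. Hence $r_k<3$ for at most five indices.

Consider $f=F(D(\cdot,y))$ along a unit speed geodesic through $z$. Let $p=D(z,y)$, and let $\psi$ be the angle between the geodesic and the direction to $y$. Then
\begin{equation}\label{der}
 f'=-F'(p)\cos\psi,\qquad f''=F''(p)\cos^2\psi+\kappa(p)F'(p)\sin^2\psi,
\end{equation}
where $\kappa(p)=R^{-1}\cot(p/R)$ and $|\kappa(p)|\le1/\min(p,L-p)$. By the mean value theorem,
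\begin{equation}\label{pole}
 |f''|\le\begin{cases}
 \max_{[0,p]}|F''|&\text{if }F'(0)=0\text{ and }p\le L/2,\\
 \max_{[p,L]}|F''|&\text{if }F'(L)=0\text{ and }p\ge L/2 .
 \end{cases}
\end{equation}

\subsection{Super-Resolution on the Unit Sphere}

Given $\mu^\star=\sum_kc_k\delta_{x_k}$ with $c_k\in\C\setminus\{0\}$, we consider the problem
\begin{equation}\label{RP}\tag{RP}
 \min_\mu\|\mu\|_{\mathrm{TV}}\quad\text{subject to}\quad
 \int f\dx\mu=\int f\dx\mu^\star\quad\text{for all }f\in\Pi_N
\end{equation}
over complex Borel measures on $\St$. A dual certificate for unimodular numbers $u_1,\dots,u_M$ is a $q\in\Pi_N$ with $q(x_k)=u_k$ and $|q|<1$ off $\X$. It necessarily solves the Hermite-type problem
\begin{equation}\label{herm}
 q(x_k)=u_k,\qquad \re\big(\overline{u_k}\,\nabla q(x_k)\big)=0,\qquad 1\le k\le M .
\end{equation}
We look for a solution of the form
\begin{equation}\label{ansatz}
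 q(z)=\sum_{k=1}^Ma_kK\big(D(z,y_k)\big),\qquad D(x_k,y_k)\le\beta:=0.11,
\end{equation}
in which both the coefficients $a_k$ and the centres $y_k$ are unknown.

\section{Localized Kernels}

Our kernel is built from the entire function
\begin{equation}\label{phi}
 \phi(t)=\frac{\sin\pi t}{\pi t}\cdot\frac{1-t^2/9}{(1-t^2)(1-t^2/4)}
 =\int_0^1W(\xi)\cos(\pi t\xi)\dx\xi,
\end{equation}
where $W(\xi)=\frac2{27}(1+\cos\pi\xi)(11+5\cos\pi\xi)\ge0$. The two expressions agree by partial fractions. Since $W(\pm1)=0$, Poisson summation gives
\[
 K(t):=\sum_{n\in\Z}\phi(t+2Ln)=\frac1{2L}\sum_{|n|\le N}W(n/L)\cos(nt/R).
\]
Thus $K(D(z,y))$ is a polynomial of degree at most $N$ in $\langle z,y\rangle$, and \eqref{ansatz} lies in $\Pi_N$.

The product formula for the sine gives
\[
 \phi(t)=\Phi(t^2),\qquad \Phi(w)=(1-w/9)^2\prod_{n\ge4}(1-w/n^2).
\]
Hence $(-1)^j\Phi^{(j)}\ge0$ on $[0,9]$ for all $j$. Also $-\Phi'(0)=0.50604\ldots$ and $\Phi''(0)=0.22391\ldots$. It follows that $0\le\Phi''\le0.224$ on $[0,9]$ and that
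\begin{equation}\label{centre}
 0.9938\le\phi(b)\le1,\qquad 0.5033\le-\Phi'(b^2)\le0.5061\qquad(0\le b\le\beta).
\end{equation}

An atom is at distance at least $\sigma:=3-\beta=2.89$ from every centre but its own. We split off the growth of $\phi$ to the left of $\sigma$ by writing
\[
 \phi=\tau+\chi,\qquad \chi(p)=\tfrac1{12}(\sigma-p)_+^3 .
\]
We also fix the constants
\begin{gather*}
 C=\tfrac4{9\pi},\qquad (A_0,A_1,A_2)=(0.1436,\ 0.4512,\ 1.418),\\
 (B_0,B_1,B_2)=(0,\ 0.0022,\ 0.069).
\end{gather*}

\begin{lem}\label{kernel}
\begin{itemize}
\item[(a)] We have $\tau''\le0.08$ on $[1.5,\sigma]$ and $\tau''\ge0$ on $[2,\sigma]$.
\item[(b)] For $p=\sigma+x$ with $0\le x\le1.2$,
\[
 |\phi(p)|\le0.0015,\quad|\phi'(p)|\le0.0068-0.0016x,\quad|\phi''(p)|\le0.08-0.05x .
\]
\item[(c)] For $j=0,1,2$, the quotient $|\phi^{(j)}(p)|/A_j$ is at most $0.011$ if $p\ge3.75$, at most $0.0105$ if $p\ge4.09$, and at most $(p+\beta)^{-3}$ if $p\ge4$.
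\item[(d)] We have $0\le\phi(p)\le\phi(\sigma)\le0.00034$ on $[\sigma,3+\beta]$.
\end{itemize}
\end{lem}

The proof is in Appendix A. Parts (a)--(c) imply, for $0\le\ve\le0.8$,
\begin{equation}\label{tau}
 |\tau''(p)|\le0.08,\qquad|\tau'(p)|\le0.0068+0.08\ve\qquad(p\ge\sigma-\ve).
\end{equation}
The next lemma, proved in Appendix B, provides majorants that can be summed over separated sets.

\begin{lem}\label{planar}
There are functions $G_0,G_1,G_2\ge0$ with the following properties.
\begin{itemize}
\item[(a)] If $r\ge3$ and $|p-r|\le\beta$, then $|\phi^{(j)}(p)|\le G_j(r)$.
\item[(b)] If $0\le\ve\le0.8$, then
\[
 G_1(3-\ve)\ge0.0068-0.008\ve,\qquad G_2(3-\ve)\ge0.08-0.023\ve .
\]
\item[(c)] Let $V\subset\{v\in\R^2:|v|\le H\}$ be $3$-separated, where $3\le H\le\infty$. Let $\theta_v$ be the angle between $v$ and a fixed direction. With $(I_0,I_1,I_2)=(2\pi,4,\pi)$ and $l=0,1,2$,
\[
 \sum_{v\in V}G_j(|v|)\,|\cos\theta_v|^l\le I_l\Big[A_jC\Big(\frac13-\frac1{H+3/2}\Big)+B_j\Big].
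\]
\end{itemize}
Moreover, if $V$ is $3$-separated, $v_0\in V$ and $r=|v_0|\le5/4$, then
\begin{equation}\label{deficit}
 \sum_{v\ne v_0}(3-|v|)_+^j\le\gamma_jr^j,\qquad(\gamma_1,\gamma_2,\gamma_3)=(2.01,\ 1.65,\ 1.461).
\end{equation}
\end{lem}

We now return to the sphere. Assume \eqref{sep}, and let the $y_k$ be any points with $D(x_k,y_k)\le\beta$. For $z\in\St$ we write
\[
 r_k=D(z,x_k),\qquad p_k=D(z,y_k),\qquad\ve_k=(3-r_k)_+ .
\]
Put $\eta=K-\phi$. For a fixed index $i$ and $z$ near $x_i$, define
\[
 f_i(z)=\eta(p_i),\qquad f_k(z)=\tau(p_k)+\eta(p_k)\quad(k\ne i),
\]
so that
\begin{equation}\label{split}
 q(z)=a_i\phi(p_i)+E_i(z),\qquad E_i(z)=\sum_ka_kf_k(z)+\sum_{k\ne i}a_k\chi(p_k).
\end{equation}

\begin{thm}\label{sums}
For every $z\in\St$,
\begin{equation}\label{S0}
 \sum_k|K(p_k)|\le0.0426+\sum_{r_k<3}\phi(p_k).
\end{equation}
If $r_i\le0.8$, then along every unit speed geodesic through $z$,
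\begin{equation}\label{S2}
 \sum_k|f_k''|\le0.51+0.133\,r_i .
\end{equation}
At $z=x_i$ we also have $\sum_k|f_k|\le0.0426$ and $\sum_k|f_k'|\le0.1$.
\end{thm}

\begin{proof}
Assign the term $\phi(p_k+2Ln)$ of $K(p_k)$ to the lift of norm $|r_k+2Ln|$. By Lemma \ref{planar}(a),(c), the lifts of norm at least $3$ contribute at most $2\pi A_0C/3<0.0426$. They include all non-principal lifts. This proves \eqref{S0} and the bound for $\sum|f_k|$.

For $p\in[0,L]$, the numbers $|p+2Ln|$ with $n\ne0$, in increasing order, are at least $L,2L,3L,\dots$. So Lemma \ref{kernel}(c) gives
\begin{equation}\label{eta}
 \eta_j:=\max_{[0,L]}|\eta^{(j)}|\le1.21A_jL^{-3}\qquad(L\ge4).
\end{equation}
For $L=3$ we use \eqref{tau} for the first term and get $\eta_1\le0.011$, $\eta_2\le0.092$. Since $\eta$ is even, \eqref{der} and \eqref{pole} give $|f_i^{(j)}|\le\eta_j$ for $j=1,2$. For $k\ne i$ we have $r_k\ge2.2$ and $p_k\ge\sigma-\ve_k\ge2.09$.

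\smallskip
\emph{The case $L\le6$.} For $L=3,4,5,6$ we have $M\le2,3,4,6$ respectively. If $k\ne i$, then $|f_k''|\le0.08+\eta_2$. For $p_k\ge L/2$ this follows from \eqref{pole}, because $K'(L)=\chi'(L)=0$. For $p_k<L/2$ it follows from \eqref{der} and \eqref{tau}, because $(0.0708+\eta_1)/2.09<0.08$. Therefore
\[
 \sum_k|f_k''|\le0.08(M-1)+M\eta_2<0.49 .
\]
At $x_i$ we similarly get $\sum|f_k'|\le0.0068(M-1)+M\eta_1<0.07$.

\smallskip
\emph{The case $L\ge7$.} Call $k\ne i$ \emph{regular} if $r_k\le L-3$, and \emph{antipodal} otherwise. There are at most five antipodal indices, and they satisfy $p_k\ge L-3-\beta>L/2$. By \eqref{pole} and Lemma \ref{kernel}(c), each of them has $|f_k^{(j)}|\le e_LA_j+\eta_j$, where $e_7=0.011$ and $e_L=(L-3)^{-3}$ for $L\ge8$. Also $M\le0.19L^2$. Hence everything except the $\tau$-parts of the regular terms contributes at most
\begin{equation}\label{remote}
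 A_j\Big(\frac{0.23}L+5e_L\Big)\le\frac{0.49A_j}{L-3/2}
\end{equation}
to $\sum|f_k^{(j)}|$.

For regular $k$, let $\theta_k$ and $\psi_k$ be the oriented angles from the geodesic to the directions of $x_k$ and $y_k$. The spherical law of sines gives
\[
 |\sin(\psi_k-\theta_k)|\le\frac{\beta}{R\sin(2.2/R)}\le0.06 .
\]
Consequently
\[
 |\cos\psi_k|\le|\cos\theta_k|+0.06|\sin\theta_k|,\qquad
 \cos^2\psi_k\le1.06\,(\cos^2\theta_k+0.06\sin^2\theta_k),
\]
and the same holds with sine and cosine interchanged. Next, $|\kappa(p_k)|\le1/(\sigma-\ve_k)$, and by convexity
\[
 \frac{0.0068+0.08\ve}{\sigma-\ve}\le0.00236+0.04\ve\qquad(0\le\ve\le0.8).
\]
We use Lemma \ref{planar}(a) when $r_k\ge3$, and \eqref{tau} with Lemma \ref{planar}(b) when $r_k<3$. In both cases
\[
 |\tau''(p_k)|\le G_2(r_k)+0.023\ve_k,\qquad
 |\kappa(p_k)\tau'(p_k)|\le0.35\,G_1(r_k)+0.043\ve_k .
\]
Apply Lemma \ref{planar}(c) with $H=L-3$ to the principal lifts of the regular atoms, for the direction of the geodesic and for the perpendicular one. By \eqref{der} and \eqref{deficit}, the regular $\tau$-parts contribute to $\sum|f_k''|$ at most
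\begin{multline*}
 1.06^2\pi\Big[(A_2+0.35A_1)\,C\Big(\frac13-\frac1{L-3/2}\Big)+B_2+0.35B_1\Big]+0.066\gamma_1r_i\\
 \le0.509-\frac{0.499A_2}{L-3/2}+0.133\,r_i .
\end{multline*}
At $z=x_i$ all $k\ne i$ have $r_k\ge3$, so the contribution to $\sum|f_k'|$ is at most
\[
 1.06\cdot4\Big[A_1C\Big(\frac13-\frac1{L-3/2}\Big)+B_1\Big]\le0.0996-\frac{0.59A_1}{L-3/2}.
\]
Adding \eqref{remote} completes the proof.
\end{proof}

\section{Dual Certificate on the Sphere}

\subsection{Solution of the Interpolation Problem}

\begin{thm}\label{interp}
Assume \eqref{sep}, and let $|u_k|=1$ for all $k$. Then \eqref{herm} has a solution of the form \eqref{ansatz} with
\[
 |a_k|\le1.052,\qquad\re(\overline{u_k}a_k)\ge0.955,\qquad|\operatorname{Im}(\overline{u_k}a_k)|\le0.0452 .
\]
\end{thm}

\begin{proof}
Write $y_k=\exp_{x_k}b_k$. Let $\Omega$ be the compact convex set of all $(a_k,b_k)_{k=1}^M$ with $a_k\in\C$, $|a_k|\le1.052$ and $b_k\in T_{x_k}\St$, $|b_k|\le\beta$. The $\chi$-terms in \eqref{split} vanish at $x_i$ together with their gradients. By Theorem \ref{sums}, on $\Omega$ we therefore have
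\begin{equation}\label{E}
 |E_i(x_i)|\le0.0449,\qquad|\partial_eE_i(x_i)|\le0.1052\quad\text{for every unit vector }e .
\end{equation}
Define
\[
 a_i^*=\frac{u_i-E_i(x_i)}{\phi(|b_i|)},\qquad
 b_i^*=\frac{\re\big(\overline{u_i}\,\nabla E_i(x_i)\big)}{2\,\Phi'(|b_i|^2)\,\re(\overline{u_i}a_i^*)} .
\]
By \eqref{centre} and \eqref{E}, the numbers $a_i^*$ satisfy the three asserted bounds, and
\[
 |b_i^*|\le\frac{0.1052}{2\cdot0.5033\cdot0.955}<0.11 .
\]
So $(a,b)\mapsto(a^*,b^*)$ is a continuous map of $\Omega$ into itself, and Brouwer's theorem provides a fixed point. The gradient of $\Phi(D(\cdot,y_i)^2)$ at $x_i$ is $-2\Phi'(|b_i|^2)\,b_i$. Hence the fixed point equations are exactly \eqref{herm}.
\end{proof}

\subsection{Bounds for the Interpolant}

Let $q$ be the function of Theorem \ref{interp}. We bound it first near the centres, by Taylor's formula, and then on the rest of the sphere.

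\begin{lem}\label{near}
If $D(z,y_i)\le0.69$, then $|q(z)|\le1-0.003\,D(z,x_i)^2$.
\end{lem}

\begin{proof}
After multiplying $q$ by $\overline{u_i}$ we may assume $u_i=1$. Put $r=D(z,x_i)\le0.8$ and $b=D(x_i,y_i)$. Let $\gamma\colon[0,r]\to\St$ be the unit speed geodesic from $x_i$ to $z$, and let $U(t)=D(\gamma(t),y_i)^2$. With $\vartheta=\sqrt U/R<\pi/2$, formula \eqref{der} gives
\[
 \tfrac12U''=1-(1-\vartheta\cot\vartheta)\sin^2\psi .
\]
Here $0\le1-\vartheta\cot\vartheta\le1-\cos\vartheta\le\sin^2\vartheta$. The product $\sin\vartheta\,|\sin\psi|$ is the sine of the angular distance from $y_i$ to the great circle of $\gamma$, so it is at most $\beta/R\le0.1152$. Thus $0.9867\le U''/2\le1$.

The first order Taylor remainder of $\Phi\circ U$ is
\[
 \mathcal R_0=\Phi'(b^2)\big(U(r)-U(0)-rU'(0)\big)+\tfrac12\Phi''(w)\,(p_i^2-b^2)^2
\]
for some $w\in[0,1]$. Since $|p_i^2-b^2|\le r(p_i+b)\le0.8r$, we obtain from \eqref{centre}
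\[
 0.4249\,r^2\le-\mathcal R_0\le0.5061\,r^2 .
\]
Let $\mathcal R_1$ be the first order Taylor remainder of $E_i\circ\gamma$. For the terms $f_k$ we integrate \eqref{S2} twice. The remainder of a $\chi$-term is its value $\chi(p_k)\le\ve_k^3/12$, and these values are summed by \eqref{deficit}. Hence
\[
 |\mathcal R_1|\le1.052\Big(\frac{0.51}2r^2+\frac{0.133}6r^3+\frac{1.461}{12}r^3\Big)\le0.39\,r^2 .
\]

By \eqref{herm}, $(q\circ\gamma)'(0)=\im\lambda$ with $\lambda$ real. Taking imaginary parts in \eqref{split} and using \eqref{E} gives $|\lambda|\le0.0452\cdot2\cdot0.5061\beta+0.1052<0.111$. Now
\[
 q(z)=Z+\mathcal R_1,\qquad Z=1+\im\lambda r+a_i\mathcal R_0,
\]
where $0<\re Z\le1-0.405r^2$ and $|\operatorname{Im}Z|\le0.13r$. For $r\le0.8$,
\[
 (1-0.393r^2)^2-(1-0.405r^2)^2=0.012\,r^2(2-0.798r^2)\ge(0.13r)^2 .
\]
So $|Z|\le1-0.393r^2$, and the claim follows.
\end{proof}

\begin{lem}\label{far}
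If $D(z,y_k)>0.69$ for all $k$, then $|q(z)|\le0.993$.
\end{lem}

\begin{proof}
Number the atoms so that $r_1\le r_2\le\cdots$. Since $1.052\,(0.0426+0.901)<0.993$, by \eqref{S0} it suffices to prove
\[
 S:=\sum_{r_k<3}\phi(p_k)\le0.901 .
\]
The sum has at most five terms. As $\phi$ decreases on $[0,3]$, Lemma \ref{kernel}(d) shows that each term satisfies $\phi(p_k)\le\phi(r_k-\beta)$.

\smallskip
\emph{The case $r_1\le5/4$.} For $k\ge2$ with $r_k<3$ we have $\ve_k\le r_1$, and Lemma \ref{kernel} gives
\[
 \phi(r_k-\beta)=\phi(\sigma-\ve_k)\le0.00034+0.0068\ve_k+0.04\ve_k^2+\ve_k^3/12 .
\]
By \eqref{deficit}, these terms add up to at most $h(r_1)$, where
\[
 h(r)=0.0014+0.014r+0.066r^2+0.122r^3 .
\]
Put $s=\min(p_1,1.14)\in[0.69,1.14]$. Then $r_1\le s+\beta$, so $S\le\Phi(s^2)+h(s+\beta)$.

This bound is a convex function of $s^2$. Indeed, $\Phi$ is convex, and the linear coefficient of the cubic $h(s+\beta)$ is less than $0.033<3\cdot0.122\,s^2$. It is therefore enough to check the endpoints, where the bound is at most
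\[
 0.7830+0.1174<0.901\qquad\text{and}\qquad0.5030+0.3604<0.901 .
\]

\emph{The case $r_1>5/4$.} Put $w_k=r_k^2$. For the principal lifts $v_k$,
\[
 w_1+\dots+w_m\ge\frac1m\sum_{j<k\le m}|v_j-v_k|^2 .
\]
Among four points of the plane, some three form an angle of at least $90^\circ$, so one of the six squared distances is at least $18$. Hence the first four partial sums of $(w_k)$ are at least $25/16$, $9/2$, $9$ and $63/4$. These are the partial sums of
\[
 (w_k^*)=(1.5625,\ 2.9375,\ 4.5,\ 6.75).
\]
Among five lifts, two subtend at most $72^\circ$ at the origin. This gives $w_5\ge9/(2\sin36^\circ)^2>6.5$. If there are fewer than five atoms, the missing terms are simply omitted.

We have $(r-\beta)^2\ge0.93r^2-0.161$ for all $r$. Thus each term of $S$ is at most $\Psi(w_k)$, where
\[
 \Psi(w)=\Phi\big(\min(9,\ 0.93w-0.161)\big)
\]
is nonnegative, nonincreasing and convex. The numbers $-\Psi'(w_k)$ are nonnegative and nonincreasing in $k$, so summation by parts yields
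\[
 \sum_{k\le4}\big(\Psi(w_k^*)-\Psi(w_k)\big)\ge\sum_{k\le4}-\Psi'(w_k)(w_k-w_k^*)\ge0 .
\]
Therefore
\begin{align*}
 S&\le\sum_{k\le4}\Psi(w_k^*)+\Psi(6.5)\le\phi(1.125)+\phi(1.6)+\phi(2)+2\phi(2.4)\\
 &\le0.5125+0.2411+0.0926+0.0434<0.901 .\qedhere
\end{align*}
\end{proof}

Theorem \ref{interp} and Lemmas \ref{near} and \ref{far} together prove the main result.

\begin{thm}\label{main}
Let $N\ge2$, and let $\X=\{x_k\}_{k=1}^M\subset\St$ satisfy $\rho(\X)\ge3\pi/(N+1)$. For all $u_k\in\C$ with $|u_k|=1$ there is a $q\in\Pi_N$ with $q(x_k)=u_k$ and
\[
 |q(z)|\le1-0.003\,\min\Big\{1,\ \frac{(N+1)^2}{\pi^2}\,d(z,\X)^2\Big\},\qquad z\in\St .
\]
\end{thm}

Recovery follows by the usual duality argument \cite{dCG,CFG}.

\begin{cor}\label{recovery}
Let $N\ge2$. Every complex atomic measure $\mu^\star$ on $\St$ whose atoms are separated by at least $3\pi/(N+1)$ is the unique solution of \eqref{RP}.
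\end{cor}

\begin{proof}
Take the certificate $q$ for $u_k=\overline{c_k}/|c_k|$. Every feasible $\mu$ satisfies
\[
 \|\mu^\star\|_{\mathrm{TV}}=\int q\dx\mu\le\int|q|\dx|\mu|\le\|\mu\|_{\mathrm{TV}},
\]
and equality forces $\mu$ to be supported on $\X$. The unimodular vectors span $\C^M$, so by Theorem \ref{main} the space $\Pi_N$ interpolates arbitrary data on $\X$. Hence $\mu^\star$ is the only feasible measure supported on $\X$.
\end{proof}

\section{A Lower Bound for the Super-Resolution Constant}

In this section $\exp$ is the exponential map of the unit sphere at a fixed point. We use the following fact \cite[Proposition 3.1]{MP}: if $q\in\Pi_N$, then the Fourier transform of the function $v\mapsto q(\exp(v/N))$ on $\R^2$ is supported in the closed unit disc.

\begin{thm}\label{lower}
Let $0<\nu<4\pi/\sqrt3$. For every sufficiently large $N$ there is a real atomic measure $\mu^\star$, with atoms separated by at least $\nu/N$, that is not a solution of \eqref{RP}.
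\end{thm}

\begin{proof}
Choose $\nu<a<4\pi/\sqrt3$, and let $\Lambda$ be the hexagonal lattice with minimal distance $a$. Its dual $\{\xi:\langle\xi,\Lambda\rangle\subset2\pi\Z\}$ has minimal distance $4\pi/(\sqrt3a)=1+2\delta$ with $\delta>0$. Put
\[
 \mu_N=-\delta_{\exp0}+\sum_{\lambda\in\Lambda,\ 0<|\lambda|\le\sqrt N}\delta_{\exp(\lambda/N)} .
\]
The atoms are separated by $(1-o(1))a/N$, which exceeds $\nu/N$ for large $N$.

Suppose that $\mu^\star=\mu_N$ solves \eqref{RP} for infinitely many $N$. By the Hahn--Banach theorem, the minimum in \eqref{RP} is the norm of $\mu_N$ as a functional on $(\Pi_N,\|\cdot\|_\infty)$. So there is a real $q_N\in\Pi_N$ with $|q_N|\le1$ that equals the sign of $\mu_N$ at each atom. The functions
\[
 g_N(v)=\tfrac12\big(1-q_N(\exp(v/N))\big)
\]
take values in $[0,1]$ and have spectrum in the unit disc. By Bernstein's inequality, a subsequence converges locally uniformly to a function $g$ with the same two properties. Moreover $g(0)=1$ and $g=0$ on $\Lambda\setminus\{0\}$.

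Let $h\not\equiv0$ be a real Schwartz function with spectrum in $|\xi|\le\delta/2$. Then $F(v)=|v|^2h(v)^2g(v)$ is a nonnegative Schwartz function. It vanishes on $\Lambda$ and has spectrum in $|\xi|\le1+\delta$. Poisson summation over $\Lambda$ gives $\int F=0$, so $F\equiv0$. This is impossible, because $g>0$ near the origin and $h$ is real analytic.
\end{proof}

Let $\nu_*$ be the infimum of all $\nu$ such that separation $\nu/N$ guarantees exact recovery for all large $N$. For real and for complex amplitudes, Corollary \ref{recovery} and Theorem \ref{lower} give
\[
 \frac{4\pi}{\sqrt3}\le\nu_*\le3\pi .
\]
The ratio of the two bounds is $3\sqrt3/4<1.3$.

\appendix
\section{Proof of Lemma \ref{kernel}}

We have $\phi(t)=-C\sin(\pi t)/P(t)$, where
\[
 P(t)=t^3+4t+\frac{20}{t-3}+\frac{20}{t+3}.
\]

\emph{The range $t\ge4$.} Here $0<P'\le3P/t$ and $0<P''\le6t+41\le18P/t^2$. So $\ell=-P'/P$ satisfies
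\[
 \ell^2+|\ell'|\le\max(2\ell^2,P''/P)\le18/t^2 .
\]
Differentiating $e^{\im\pi t}/P$ once or twice multiplies it by $\im\pi+\ell$ or by $(\im\pi+\ell)^2+\ell'$. Hence
\begin{equation}\label{amp}
 |\phi^{(j)}(t)|\le C\pi^j\,\frac{1+2/t^2}{P(t)},\qquad j=0,1,2 .
\end{equation}
The fraction is decreasing. It is less than $0.01094$ at $t=4$ and less than $0.01057$ at $t=4.09$. Since $A_j\ge1.015\,C\pi^j$, this proves (b) and the first two claims of (c) in this range. For $x=1/t\le1/4$,
\[
 (1+\beta x)^3(1+2x^2)\le1+0.33x+2.21x^2\le1.015\,(1+4x^2),
\]
where the last step holds because $0.33^2<4\cdot0.015\cdot1.85$. With $P\ge t^3+4t$ and \eqref{amp}, this gives the third claim of (c).

\emph{The range $1.5\le t\le4$.} Evaluating \eqref{phi} and its derivatives gives the following values, each within $2\cdot10^{-6}$.
\[
\begin{array}{l|rrrr}
 t&\phi&\phi'&\phi''&\phi'''\\\hline
 1.5 &0.291026&-0.522923& 0.451448& 0.553723\\
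 1.75&0.175531&-0.397776& 0.530010& 0.082279\\
 2   &0.092593&-0.266975& 0.500681&-0.293622\\
 2.25&0.040557&-0.153659& 0.396995&-0.505965\\
 2.5 &0.013174&-0.071045& 0.262360&-0.544095\\
 2.75&0.002237&-0.021725& 0.136281&-0.447171\\
 2.89&0.000336&-0.006751& 0.079708&-0.358538\\
 3   &0       & 0       & 0.044444&-0.282222\\
 3.25&0.000766& 0.004080&-0.004904&-0.117435\\
 3.5 &0.001415& 0.000563&-0.018353&-0.000537\\
 3.75&0.001027&-0.003335&-0.010681& 0.051221\\
 4   &0       &-0.004321& 0.002654& 0.048281
\end{array}
\]
On an interval $[a,b]$ of length $h$, the cubic Hermite interpolant of a function $g$ is a convex combination of its four Bernstein coefficients
\[
 g(a),\qquad g(a)+hg'(a)/3,\qquad g(b)-hg'(b)/3,\qquad g(b).
\]
It differs from $g$ by at most $h^4\|g^{(4)}\|_\infty/384$. Since $W\ge0$, we have $\|\phi^{(4+j)}\|_\infty\le\pi^j\phi^{(4)}(0)\le2.69\pi^j$. So for $g=\phi^{(j)}$ plus a linear function, the error is at most $2.8\cdot10^{-5}\pi^j$ on each interval of the table. On the two intervals adjacent to $\sigma$ it is at most a tenth of this.

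The table gives the following bounds for the coefficients.
\begin{itemize}
\item For $\tau''(t)=\phi''(t)-(\sigma-t)/2$, they are at most $0.07972$ on $[1.5,\sigma]$ and at least $0.055$ on $[2,\sigma]$.
\item For $\pm\phi$, they are at most $0.00147$ on $[\sigma,4]$.
\item For $\pm\phi'(t)+0.0016(t-\sigma)$, they are at most $0.00676$ on $[\sigma,3]$. For $\pm\phi'$, they are at most $0.00455$ on $[3,4]$.
\item For $\pm\phi''(t)+0.05(t-\sigma)$, they are at most $0.07972$ on $[\sigma,3]$. For $\pm\phi''$, they are at most $0.045$ on $[3,3.25]$, $0.019$ on $[3.25,3.75]$, and $0.011$ on $[3.75,4]$.
\end{itemize}
Adding the interpolation errors proves (a) and the remaining parts of (b) and (c).

Finally, $\phi$ decreases to $0$ on $[0,3]$. For $0<x\le\beta$ we have $P(3+x)\ge20/x$, and so $0\le\phi(3+x)\le x^2/45<\phi(\sigma)$. This proves (d). \qed

\section{Proof of Lemma \ref{planar}}

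\emph{Arcs.} Let $s>3/2$. An open disc of radius $3/2$ whose centre has norm $r$ cuts from the circle $|v|=s$ an arc of half-angle $\alpha=\alpha(r,s)<\pi/2$. Here
\[
 \cos\alpha=\frac{r^2+s^2-9/4}{2rs}\quad\text{if }|r-s|\le3/2,
\]
and $\alpha=0$ otherwise. Put
\[
 m_l(r,s)=\int_{-\alpha}^{\alpha}\cos^lu\dx u,\qquad m=m_2=\alpha+\sin\alpha\cos\alpha .
\]
In the band $|r-s|\le3/2$, the function $\cos\alpha$ is convex in $r$. Hence $\alpha$ and $m_l$ are concave in $r$ there. By symmetry they are concave in $s$ when $r>3/2$.

Let $g$ be one of the convex homogeneous functions $|x|^l$ with $l=0,1,2$, or $x_+^l$ with $l=1,2,3$. For $|u|\le\pi/2$,
\[
 g(\cos(\theta+u))+g(\cos(\theta-u))\ge2\,g(\cos\theta)\cos^lu .
\]
The arcs belonging to a $3$-separated set $V$ are disjoint, so
\begin{equation}\label{arcs}
 \sum_{v\in V}m_l(|v|,s)\,g(\cos\theta_v)\le\int_0^{2\pi}g(\cos\theta)\dx\theta .
\end{equation}
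For $s=11/4$ we shall use the values
\begin{equation}\label{values}
\begin{gathered}
 m_1(3,\tfrac{11}4)>0.9951,\qquad m_2(3,\tfrac{11}4)>0.9523,\qquad m_3(3,\tfrac{11}4)>0.9129,\\
 m(2.2,\tfrac{11}4)>1,\qquad m(4.2,\tfrac{11}4)>0.225 .
\end{gathered}
\end{equation}

\emph{Proof of \eqref{deficit}.} Use polar coordinates $(\varrho,\theta)$ about $v_0$, with the axis pointing to the origin. A point $v\ne v_0$ has $\varrho\ge3$ and $|v|\ge\varrho-r\cos\theta$. If $|v|<3$, then $\cos\theta>0$ and $\varrho<17/4$, and
\[
 3-|v|\le r\cos\theta-(\varrho-3)\le\lambda r\cos\theta,\qquad\lambda=1-\tfrac45(\varrho-3)\in[0,1].
\]
Concavity gives $m_j(\varrho,\frac{11}4)\ge\lambda m_j(3,\frac{11}4)\ge\lambda^jm_j(3,\frac{11}4)$. So \eqref{arcs}, applied about $v_0$, yields
\[
 \sum_{v\ne v_0}(3-|v|)_+^j\le\frac{r^j}{m_j(3,\frac{11}4)}\int_{-\pi/2}^{\pi/2}\cos^j\theta\dx\theta\le\gamma_jr^j .
\]

\emph{Definition of $G_j$ and proof of (c).} Put
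\[
 T(r)=C\int_3^\infty m(r,s)\,s^{-2}\dx s,\qquad G_j(r)=A_jT(r)+B_j\,m(r,\tfrac{11}4).
\]
We have $m\le m_l$ for $l\le2$, and $m(|v|,s)=0$ for $s\ge H+3/2$. Hence (c) follows by integrating \eqref{arcs}.

\emph{Lower bounds for $T$.} We claim that
\begin{equation}\label{T}
 T(r)\ge\begin{cases}
 r^{-3},&r\ge4.5,\\
 0.0105,&3\le r\le4.5,\\
 0.0105-0.016\,(3-r),&r\le3 .
 \end{cases}
\end{equation}
The number $T(r)$ is the mean of $\mathbf 1_{\{|v|\ge3\}}\,v_1^2|v|^{-5}$ over the disc of radius $3/2$ about $(r,0)$. The function $v_1^2|v|^{-5}$ has Laplacian $(2+5\cos^2\theta)|v|^{-5}>0$. The sub-mean value property gives the first bound.

For $a\in\{3,3.5,4\}$, the integral $\int_3^{a+3/2}m(r,s)s^{-2}\dx s$ is concave in $r\in[a,a+\frac12]$. It therefore suffices to bound it at the two endpoints. By concavity in $s$, we may replace $m(r,\cdot)$ by the piecewise linear interpolant of the lower bounds below. The last column bounds from below the integral of this interpolant against $s^{-2}$, over the range shown in its row.
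\[
\begin{array}{l|cccccc|c}
 r\,\backslash\,s&3&3.5&4&4.5&5&5.5&\text{integral}\\\hline
 3  &0.928&0.825&0.626&0    &     &     &0.0769\\
 3.5&0.825&0.812&0.724&0.550&     &     &0.0842\\
 4  &0.626&0.724&0.719&0.645&0.490&     &0.0894\\
 4.5&0    &0.550&0.645&0.645&0.580&0.442&0.0745
\end{array}
\]
As $0.0745\,C>0.0105$, the second bound follows.

Moving the disc by $\ve$ uncovers an area of at most $3\ve$, on which the integrand is at most $1/27$. Hence $T(3-\ve)\ge T(3)-C\ve/9$, which gives the third bound.

\emph{Proof of (a) and (b).} By \eqref{values} and concavity, $m(r,\frac{11}4)\ge0.952$ on $[2.2,3]$. With \eqref{T}, this proves (b).

For (a), suppose first that $p=\sigma+x$ with $0\le x\le1.2$. Then $3\le r\le3+x$, and concavity gives $m(r,\frac{11}4)\ge0.952-0.61x$. Thus
\[
 G_0(r)\ge0.0015,\quad G_1(r)\ge0.0068-0.0014x,\quad G_2(r)\ge0.08-0.043x,
\]
and Lemma \ref{kernel}(b) applies. If $p\ge4.09$ and $r\le4.5$, Lemma \ref{kernel}(c) gives $|\phi^{(j)}(p)|\le0.0105A_j\le G_j(r)$. If $r\ge4.5$, it gives $|\phi^{(j)}(p)|\le A_j(p+\beta)^{-3}\le A_jr^{-3}\le G_j(r)$. \qed

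\begin{thebibliography}{99}
\bibitem{BDF1} T. Bendory, S. Dekel, A. Feuer, Exact recovery of Dirac ensembles from the projection onto spaces of spherical harmonics, \emph{Constr. Approx.} 42 (2015).
\bibitem{BDF2} T. Bendory, S. Dekel, A. Feuer, Super-resolution on the sphere using convex optimization, \emph{IEEE Trans. Signal Process.} 63 (2015).
\bibitem{BT} R. B. Blackman, J. W. Tukey, \emph{The Measurement of Power Spectra}, Dover, 1959.
\bibitem{CFG} E. J. Cand\`es, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, \emph{Comm. Pure Appl. Math.} 67 (2014).
\bibitem{CM} S. Chen, A. Moitra, Algorithmic foundations for the diffraction limit, arXiv:2004.07659.
\bibitem{dCG} Y. de Castro, F. Gamboa, Exact reconstruction using Beurling minimal extrapolation, \emph{J. Math. Anal. Appl.} 395 (2012).
\bibitem{FG} C. Fernandez-Granda, Super-resolution of point sources via convex programming, \emph{Inf. Inference} 5 (2016).
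\bibitem{FSV} F. Filbir, K. Schr\"oder, A. Veselovska, Super-resolution on the two-dimensional unit sphere, arXiv:2107.10762.
\bibitem{KKP} J. Keiner, S. Kunis, D. Potts, Efficient reconstruction of functions on the sphere from scattered data, \emph{J. Fourier Anal. Appl.} 13 (2007).
\bibitem{KMO} S. Kunis, H. M. M\"oller, U. von der Ohe, Prony's method on the sphere, \emph{SMAI J. Comput. Math.} S5 (2019), 87--97.
\bibitem{MP} J. Marzo, B. Pridhnani, Sufficient conditions for sampling and interpolation on the sphere, arXiv:1302.6730.
\bibitem{VDHP} I. Valiulahi, S. Daei, F. Haddadi, F. Parvaresh, Two-dimensional super-resolution via convex relaxation, arXiv:1711.08239.
\end{thebibliography}

\end{document}
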